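# From an Upper Bound to the Worst Case: Approximation Schemes for Sensitivity Analysis in Matched and Stratified Studies with Treatment Doses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensitivity analysis for a matched observational study reports the largest $p$-value that an unmeasured confounder of given strength $\gamma$ could produce. With treatment doses, non-binary outcomes and sets larger than pairs, this worst-case $p$-value has been regarded as intractable. Zhang and Heng (2024) therefore replaced it by an asymptotic upper bound. We show that the worst-case $p$-value itself can be approximated, in finite samples, for their class of tests of Fisher's sharp null. We assume fixed bounds on $\gamma$ times the within-set dose range and on the standardized dose scores. Outcome scores, set sizes and the number of sets are arbitrary. For fixed $\varepsilon>0$, a deterministic algorithm returns a valid $p$-value at most $\varepsilon$ above the worst case. It takes polynomial time for bounded set sizes and quasi-polynomial time in general. For nondecreasing dose scores, polynomial time suffices for all set sizes if the comparison is made with the worst case at $(1+\varepsilon)\gamma$. In explicit examples, the worst-case $p$-value tends to zero while the earlier bound stays at or above one half.

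## 1 Introduction: Background and Main Contributions

Matching and stratification compare subjects who have similar measured covariates. If there is no unmeasured confounding, the observed treatment doses can be treated as randomly permuted within each matched set. The model of Rosenbaum (1989) lets an unmeasured confounder bias these permutations by an amount governed by a parameter $\gamma$. A sensitivity analysis then maximizes the $p$-value over all values of that confounder.

This maximization is understood in several special cases. Rosenbaum (1989) solved it for pairs. For binary treatments, Rosenbaum and Krieger (1990) located the maximum at a vertex of the unit cube, and Gastwirth et al. (2000) and Rosenbaum (2018) gave large-sample methods. Chiu and Kang (2025) extended the vertex property to categorical treatments on which the confounder acts through a two-valued score. Zhang et al. (2024) solved the problem for general doses and binary outcomes.

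For general doses and outcomes, Zhang et al. (2024) showed that the maximum need not be at a vertex. They related the problem to signomial programming and concluded that an asymptotically exact analysis is NP-hard in general. Zhang and Heng (2024, Theorem 1) then obtained a $p$-value that is valid as the number of sets grows, under regularity conditions. Their theorem does not bound its distance from the worst case, and their method needs a linear program with $n!$ variables for a set of size $n$.

We strengthen that theorem to a two-sided, finite-sample result. Write $p^*_\gamma$ for the worst-case $p$-value and $N$ for the number of subjects. The first two contributions assume that $\gamma$ times the within-set dose range, and the standardized dose scores, are bounded (Condition 1). The tolerance $\varepsilon$ is fixed.

- For nondecreasing dose scores and sets of any size, we compute in polynomial time a $p$-value with $p^*_\gamma\le\hat p\le p^*_{(1+\varepsilon)\gamma}+\varepsilon$ (**Contribution 1**, Theorem 1(a)).
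- Without monotonicity, we compute a $p$-value with $p^*_\gamma\le\hat p\le p^*_\gamma+\varepsilon$ in time $N^{O(\log N)}$, and in polynomial time for bounded set sizes. The same time bounds give error $O(N^{-1/2})$ when the largest normalized outcome score is comparable to their root mean square (**Contribution 2**, Theorems 1(b) and 2).
- We give examples in which the earlier bound loses a finding that the worst-case $p$-value retains, however large the sample (**Contribution 3**, Proposition 1).

**Table 1.** Sensitivity analyses for the sharp null under Rosenbaum's dose model.

| Method | Set sizes | Outcome | Relation to the worst case |
|---|---|---|---|
| Rosenbaum (1989) | Pairs | Any | Exact formula |
| Zhang et al. (2024) | Any | Binary | Exact formula for isotonic statistics |
| Zhang and Heng (2024) | Any, with many sets | Any | Asymptotic upper bound |
| **This work** | Any | Any | Finite-sample upper bound, within $\varepsilon$ |

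Several tools come from elsewhere. The zero-free region for the permanent and the associated Taylor interpolation are due to Barvinok (2017). Zero-freeness is known to give normal approximations (Lebowitz et al., 2016) and influence bounds (Chen et al., 2021). Matching power sums by dynamic programming follows Daskalakis and Papadimitriou (2015). Separating a few large terms from a nearly normal remainder follows Daskalakis et al. (2014), who treated independent summands. The main new steps are Lemma 2, which reduces the search over confounders in a large set, and Lemma 4, which quantifies the effect of a small increase in $\gamma$.

## 2 Review

### 2.1 The Worst-Case $p$-Value with Treatment Doses

There are $I$ matched sets or strata, of sizes $n_i\ge2$. Put $N=\sum_in_i$ and $n_{\max}=\max_in_i$. Set $i$ has doses $z_{i1},\dots,z_{in_i}$, possibly tied, and subject $ij$ receives $z_{i\pi_i(j)}$ for a permutation $\pi_i$. Under Rosenbaum's model with $\Gamma=e^\gamma\ge1$,

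$$
P_u(\pi_1,\dots,\pi_I)\propto\exp\Big\{\gamma\sum_{i,j}u_{ij}z_{i\pi_i(j)}\Big\},\qquad u\in[0,1]^N. \tag{1}
$$

We also use this formula for real vectors $u$ outside the cube.

Fisher's sharp null states that no outcome depends on the dose. Under it, the statistics considered by Zhang and Heng (2024) are, up to a factor $1/I$,

$$
T=\sum_{i,j}b_{ij}\,a_{i\pi_i(j)},
$$

with fixed dose scores $a_{ik}$ and outcome scores $b_{ij}$. Examples are the permutational $t$, Wilcoxon and double-rank statistics. At the observed value $t$, the worst-case $p$-value is

$$
p^*_\gamma(t)=\max_{u\in[0,1]^N}P_u(T\ge t). \tag{2}
$$

It is nondecreasing in $\gamma$. It is also the smallest valid $p$-value that is nonincreasing in $T$, since any such $p$ satisfies $P_u(T\ge t)\le P_u\{p(T)\le p(t)\}\le p(t)$ for all $u$.

### 2.2 The Linear Programming Bound

Let $d_i(\pi,\pi')=\frac12\sum_j|z_{i\pi(j)}-z_{i\pi'(j)}|$. Zhang and Heng (2024) maximize the expected contribution of set $i$ over all distributions satisfying

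$$
p_\pi/p_{\pi'}\le\Gamma^{d_i(\pi,\pi')}\quad\text{for all }\pi,\pi'. \tag{3}
$$

Call the maximum $\mu_i^*$. Their $p$-value $\bar p_F$ refers a studentized version of $T-\sum_i\mu_i^*$ to the standard normal distribution. In particular, $\bar p_F\ge1/2$ whenever $T<\sum_i\mu_i^*$.

## 3 Approximating the Worst-Case $p$-Value for Fisher's Sharp Null

### 3.1 A Condition on the Doses and a Normalization

Sets with constant dose scores contribute a constant to $T$, and we discard them.

**Condition 1.** For given $\lambda,M\ge1$, every set satisfies

$$
\gamma\big(\max_kz_{ik}-\min_kz_{ik}\big)\le\lambda,\qquad \max_k(a_{ik}-\bar a_i)^2\le\frac M{n_i}\sum_k(a_{ik}-\bar a_i)^2 .
$$

The second inequality always holds with $M=n_{\max}$. For untied within-set dose ranks it holds with $M=3$. Nothing is assumed about the outcomes.

Throughout, $c$ and $C$ are positive computable constants that depend only on $(\lambda,M)$ and may change between occurrences. Inputs are rational, and running times omit a factor polynomial in the input length. All proofs are in Appendix A.

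Put $x_{ik}=\gamma(z_{ik}-\min_mz_{im})\in[0,\lambda]$. We shift the scores within sets and move a scale factor from $a$ to $b$, so that

$$
\sum_ka_{ik}=0,\qquad\max_k|a_{ik}|=1,\qquad 0\text{ is a median of }b_{i1},\dots,b_{in_i}.
$$

This changes $T$ and $t$ by the same known constant.

In each set, join the subjects with the $j$th largest and $j$th smallest outcome scores into a *couple*, for $j\le n_i/2$. A couple $(j,l)$ has $b_{ij}\ge0\ge b_{il}$, and its *gap* is $b_{ij}-b_{il}=|b_{ij}|+|b_{il}|$. A subject left over has score zero.

### 3.2 Searching over Confounders Within One Set

Drop the index $i$. For an $n\times n$ matrix $W$, define

$$
\ell(W)=\log\Big\{\frac1{n!}\sum_\pi\exp\sum_jW_{j\pi(j)}\Big\},\qquad
\kappa_d(W)=\frac{\partial^d}{\partial s^d}\ell(W+s\,ba^\top)\Big|_{s=0}.
$$

Thus $\kappa_d(ux^\top)$ is the $d$th cumulant of the set's contribution to $T$. Let

$$
D=n^{-2}\sum_{k,m}|a_k-a_m|\,|x_k-x_m|.
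$$

Let $\mathcal D_\rho$ be the convex set of complex matrices whose entries are all at distance less than $\rho$ from $[0,\lambda]$. In Lemmas 1 and 2, $x\in[0,\lambda]^n$ and $a\in[-1,1]^n$ are arbitrary, and the scores need not be centered.

**Lemma 1.** *There is $\rho\in(0,1/2]$, depending only on $\lambda$, such that $\ell$ is holomorphic on $\mathcal D_{2\rho}$ for every $n$. For $W\in\mathcal D_\rho$ and $b\in\mathbb C^n$:*

*(i) $|\ell(W)-\ell(W')|\le Ch$ if $W'\in\mathcal D_\rho$ differs from $W$ in at most $h$ columns;*

*(ii) $|\kappa_d(W)|\le C\sum_j|b_j|^d$ for $d=2,3$;*

*(iii) $|\kappa_1(W)-\kappa_1(0)|\le CD\sum_j|b_j|$ if $|W_{jk}-W_{jm}|\le2|x_k-x_m|$ for all $j,k,m$.*

Let $x^\circ\in[0,\lambda]^n$ differ from $x$ in at most $h$ entries. We track three functions of $u$, each on its own scale:

$$
\begin{aligned}
f_0(u)&=\ell(ux^\top)-\ell(ux^{\circ\top}),&A_0&=h,\\
f_1(u)&=\kappa_1(ux^\top)-\kappa_1(0),&A_1&=D\textstyle\sum_j|b_j|,\\
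f_2(u)&=\kappa_2(ux^\top),&A_2&=\textstyle\sum_j|b_j|^2.
\end{aligned}
$$

They are nearly determined by a few power sums of the pairs $(u_j,b_j)$. A short list of confounders therefore represents the whole cube.

**Lemma 2.** *Given real $b$ and $0<\delta\le1/2$, one can construct a set $U\subset[0,1]^n$ in time $(n/\delta)^{C\min\{n,\log(1/\delta)\}}$ with the following property. Every $u\in[0,1]^n$ has a representative $u'\in U$ such that*

$$|f_d(u)-f_d(u')|\le\delta A_d\qquad(d=0,1,2),$$

*simultaneously for all $(x,x^\circ,a)$. Each $f_d(u')$ can be evaluated to within $\delta A_d$ in the same time.*

The accumulated error in the mean may exceed the standard deviation of $T$. The next lemma shows that a slightly stronger confounder can absorb this error.

**Lemma 3.** *Suppose the dose scores are nondecreasing in the dose, and all nonzero $b_j$ belong to disjoint couples $(j,l)$ with $b_j\ge0\ge b_l$. Let $T=\sum_jb_ja_{\pi(j)}$. For $u\in[0,1]^n$, define*

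$$
\varphi_{jl}=(x_{\pi(j)}-x_{\pi(l)})\exp(-u_jx_{\pi(j)}-u_lx_{\pi(l)}).
$$

*Then $\sum_{\text{couples}}\operatorname{Cov}_u(T,\varphi_{jl})\ge cA_1$.*

Lemma 3 supplies a direction in which the mean increases. Lemma 4 realizes such an increase within the model.

**Lemma 4.** *Under the assumptions of Lemma 3, for every $u\in[0,1]^n$ and $0<\eta\le c$, there is $w\in\mathbb R^n$ with*

$$\|w-u\|_\infty\le\eta,\qquad E_wT\ge E_uT+\eta^{C}A_1 .$$

### 3.3 Combining the Matched Sets

The statistic need not be approximately normal, so we treat its largest terms separately. Let $H=\lceil\varepsilon^{-5}\rceil$. Mark the $H$ couples with the largest gaps in the study, and let $\theta$ be the smallest marked gap. If there are fewer than $H$ couples, mark them all and put $\theta=0$.

The *head* consists of the marked subjects, together with all subjects of any set that has more than $n_i/(16M)$ marked subjects. It has at most $h=32MH$ members. The remaining subjects form the *tail*, and their scores satisfy $|b_{ij}|\le\theta$.

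Let $\omega$ record the dose indices assigned to the head. Write $T=X(\omega)+Y$, where $Y$ is the tail's contribution, and put $\sigma^2=\sum_{\rm tail}b_{ij}^2$.

**Lemma 5.** *Under Condition 1, the following hold for every $u\in[0,1]^N$.*

*(i) For every $\omega$, $c\sigma^2\le\operatorname{Var}_u(Y\mid\omega)\le C\sigma^2$. If $\sigma>0$, the conditional distribution function of $Y$ is uniformly within $C\theta/\sigma$ of the normal one with the same mean and variance. This also holds with an empty head and $\theta=\max|b_{ij}|$.*

*(ii) If $\theta>0$, then $P_u(|T-t|\le s\theta)\le Cs/\sqrt H$ for all $t$ and all $s\ge1$.*

The algorithm enumerates the head assignments and uses Lemma 2 to list the possible tail means and variances. It maximizes the resulting approximation to $P_u(T\ge t)$ and adds an error allowance.

**Theorem 1.** *Assume Condition 1. For every $\varepsilon\in(0,1)$ and every $t$, deterministic algorithms achieve the following.*

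*(a) If the dose scores are nondecreasing in the dose within each set, one can compute $\hat p(t)$ in time $N^{C\varepsilon^{-6}}$ such that*

$$p^*_\gamma(t)\le\hat p(t)\le p^*_{(1+\varepsilon)\gamma}(t)+\varepsilon .$$

*(b) Without monotonicity, one can compute $\hat p(t)$ and $\hat u\in[0,1]^N$ in time $N^{C\varepsilon^{-6}\min\{n_{\max},\,\log N\}}$ such that*

$$p^*_\gamma(t)\le\hat p(t)\le P_{\hat u}(T\ge t)+\varepsilon\le p^*_\gamma(t)+\varepsilon .$$

*In both cases, under the sharp null and model (1), $P_u\{\hat p(T)\le\alpha\}\le\alpha$ for all $\alpha\in(0,1)$, all $u\in[0,1]^N$ and all sample sizes.*

The theorem covers a single large stratum, many small sets, and any mixture of the two. When no outcome score dominates, the head can be omitted.

**Theorem 2.** *Assume Condition 1 and that the normalized outcome scores are not all zero. Put $L=\max|b_{ij}|/(\sum b_{ij}^2)^{1/2}$. In time $N^{C\min\{n_{\max},\log N\}}$, one can compute a list $\mathcal L$ of means and variances such that*

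$$
\sup_t\Big|p^*_\gamma(t)-\max_{(\mu,v)\in\mathcal L}\Big\{1-\Phi\Big(\frac{t-\mu}{\sqrt v}\Big)\Big\}\Big|\le CL .
$$

**Remark 1.** With $\varepsilon$ of order $1/\log N$, Theorem 1(b) still takes quasi-polynomial time. For fixed $(\lambda,M)$, an asymptotically exact analysis in this additive sense therefore cannot be NP-hard unless all of NP has quasi-polynomial algorithms. This limits the scope of the hardness conclusion of Zhang et al. (2024). Exact evaluation remains #P-hard: for pairs with $\gamma=0$, (2) already counts the solutions of a knapsack inequality.

## 4 Comparison with the Linear Programming Bound

**Proposition 1.** *Let all sets have the same doses and scores, let the dose scores equal the doses, and let $I\to\infty$. Scores are given before normalization.*

*(i) Take doses $(0,1,2)$, outcome scores $(-1,0,1)$ and $\Gamma=4$. If $t/I$ converges to a point of $(42/37,\,4/3)$, then $p^*_\gamma(t)\to0$ exponentially fast, while eventually $\bar p_F\ge1/2$.*

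*(ii) Take doses and outcome scores $(1,\dots,n)$, and suppose $\sum_jj^2-t/I\to\bar d\in(0,1/2)$. Then $p^*_\gamma(t)\to0$ whenever $\Gamma<(1/\bar d-1)^{n-1}$. In contrast, eventually $\bar p_F\ge1/2$ whenever $\Gamma>K_n/\bar d$, where $K_n$ depends only on $n$.*

In (ii), a small $\bar d$ means a strong dose–outcome association. The finding then withstands $\Gamma$ of order $\bar d^{-(n-1)}$, but the linear program certifies at most order $\bar d^{-1}$.

## 5 Discussion

Under Condition 1, the worst-case $p$-value with treatment doses admits approximation schemes that preserve finite-sample validity. These are complexity results. The exponents are large, the error is additive, and we have not implemented the algorithms. We do not address the weak nulls also studied by Zhang and Heng (2024). Two questions remain open: whether Theorem 1(b) is achievable in polynomial time for unbounded set sizes, and whether the dependence on $M$ can be removed.

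## Appendix A: Proofs

We use three published results. Here $C_0$ is an absolute constant.

**(F1)** (Barvinok, 2017, Theorem 1.2.) Let $0\le\eta<1$. A complex square matrix $(A_{jk})$ has nonzero permanent if all entries satisfy $|1-\operatorname{Re}A_{jk}|\le\eta$ and $|\operatorname{Im}A_{jk}|\le(1-\eta)\sin(\pi/4-\arctan\eta)$.

**(F2)** (Esseen's inequality; Feller, 1971, Section XVI.3.) Let a standardized variable have characteristic function $\chi$. For every $K>0$, its distribution function is uniformly within $C_0\{\int_{-K}^K|\chi(s)-e^{-s^2/2}|\,|s|^{-1}ds+1/K\}$ of $\Phi$.

**(F3)** (Kolmogorov–Rogozin inequality; Rogozin, 1961.) Suppose $m$ independent variables each put mass at most $1-q$ on every closed interval of length $\Delta$. Then their sum puts mass at most $C_0/\sqrt{qm}$ on every such interval.

### A.1 Proof of Lemma 1

Divide all entries by $e^\lambda$ and apply (F1) with $\eta=1-e^{-\lambda}/2$. This gives $\rho$ such that the matrix with entries $e^{W_{jk}}(1+E_{jk})$ has nonzero permanent whenever $W\in\mathcal D_{2\rho}$ and all $|E_{jk}|\le\rho$. By convexity, $\ell$ has a holomorphic branch on $\mathcal D_{2\rho}$ with $\ell(0)=0$.

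Put $q_{jk}=\partial\ell/\partial W_{jk}$. A perturbation $E$ confined to row $j$ multiplies the permanent by $1+\sum_kE_{jk}q_{jk}$. This factor cannot vanish, whatever the phases of the $E_{jk}$. The same is true for columns. Hence, on $\mathcal D_{2\rho}$,

$$
\sum_k|q_{jk}|\le1/\rho,\qquad\sum_j|q_{jk}|\le1/\rho. \tag{A1}
$$

Integrating along the segment from $W$ to $W'$ proves (i).

For (ii), let $\Lambda(b,b',b'')$ be the third derivative of $\ell$ at $W$ in the directions $ba^\top,b'a^\top,b''a^\top$. For a unit coordinate vector $e_j$, (A1) and Cauchy's estimate give $|\Lambda(e_j,b',b'')|\le C\|b'\|_\infty\|b''\|_\infty$. Order the subjects so that $|b_1|\ge|b_2|\ge\cdots$, and set their scores to zero one at a time. By trilinearity and symmetry, step $j$ changes $\Lambda(b,b,b)$ by at most $C|b_j|^3$. Summing proves the case $d=3$. The case $d=2$ is the same.

For (iii), note that the minors along row $j$ differ from one another in one column, after reordering. By (i), their permanents have moduli within a factor $C$ of one another. Thus (A1) improves to $|q_{jk}|\le C/n$.

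Let $R_{jl,km}$ be the permanent of $(e^{W_{jk}})$ with rows $j,l$ and columns $k,m$ deleted, divided by the full permanent. Applying the last bound twice gives $|R_{jl,km}|\le C/n^2$. For $\mu_j=\sum_ka_kq_{jk}$, expansion along rows $j$ and $l$ yields

$$
\mu_j-\mu_l=\sum_{k<m}(a_k-a_m)\big(e^{W_{jk}+W_{lm}}-e^{W_{jm}+W_{lk}}\big)R_{jl,km}.
$$

The difference of exponentials has modulus at most $C|x_k-x_m|$, so $|\mu_j-\mu_l|\le CD$. The columns of $(q_{jk})$ sum to one, so the $\mu_j$ average to $\bar a$. Since $\kappa_1(W)-\kappa_1(0)=\sum_jb_j(\mu_j-\bar a)$, (iii) follows. ∎

### A.2 Proof of Lemma 2

Put $\rho_1=\rho/(2\lambda)$. By Lemma 1, $f_d$ is holomorphic and bounded by $CA_d$ when every $u_j$ is within $\rho_1$ of $[0,1]$ in the complex plane. Cauchy's estimate gives

$$
|f_d(u)-f_d(u')|\le CA_d\|u-u'\|_\infty\quad\text{on }[-\rho_1/2,\,1+\rho_1/2]^n. \tag{A2}
$$

A grid of mesh $\delta/C$, with evaluation by summing over permutations, gives the exponent $Cn$. It remains to obtain the exponent $C\log(1/\delta)$.

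*Step 1: polynomial approximation.* Let $\tau=1-e^{-2/\rho_1}$ and $\phi(y)=\log(1-\tau y)/\log(1-\tau)$. Then $\phi(0)=0$, $\phi(1)=1$, and the Taylor coefficients of $\phi$ are nonnegative. On the disc $|y|\le(1+\tau)/(2\tau)$, the number $1-\tau y$ has positive real part and modulus in $[(1-\tau)/2,2]$. So $\phi$ maps this disc, whose radius exceeds one, to within $\rho_1$ of $[0,1]$.

For $u\in[0,1]^n$, truncate the Taylor series of $y\mapsto f_d(\phi(y)u)$ at degree $r=\lceil C\log(1/\delta)\rceil$ and set $y=1$. This gives

$$
\Big|f_d(u)-\sum_{m=0}^rc_mf_{d,m}(u)\Big|\le\delta A_d/3 . \tag{A3}
$$

Here $f_{d,m}$ is the degree-$m$ homogeneous part of $f_d$ at $u=0$, and $c_m\in[0,1]$ is the sum of the coefficients of $\phi^m$ up to degree $r$.

The values $f_{d,m}(u)$ come from joint cumulants, of order at most $r+2$, of linear statistics of a uniform permutation. Each moment involved is a sum of $n^{O(r)}$ explicit terms. This proves the claim about evaluation.

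*Step 2: dependence on power sums.* Let $P(y_1,\dots,y_n)$, with $y_j\in\mathbb C^2$, be a polynomial of degree at most $s$ that is invariant under permutations of the $y_j$. Suppose $|P|\le B$ on the unit polydisc.

For a multiset $\nu=\{\beta_1,\dots,\beta_k\}$ of nonzero exponents in $\mathbb Z_{\ge0}^2$, with $k\le n$, let $m_\nu$ be the average of $\prod_iy_{j_i}^{\beta_i}$ over distinct $j_1,\dots,j_k$. Then $P=\sum_\nu c_\nu m_\nu$. There are at most $4^s$ terms, because each $\nu$ can be encoded by a two-letter word of length at most $s$ cut into blocks.

Choose complex $v_\beta$ with $|v_\beta|=8^{-|\beta|}$ for $1\le|\beta|\le s$. Their moduli sum to less than $1/2$, so $1+2\operatorname{Re}\sum_\beta v_\beta\zeta^{-\beta}$ is a probability density on the two-dimensional torus. Under it, $E\zeta^\beta=v_\beta$. Evaluating $P$ at independent draws and taking expectations gives

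$$\Big|\sum_\nu c_\nu\prod_{\beta\in\nu}v_\beta\Big|\le B.$$

Cauchy's estimate in the variables $v_\beta$ now gives $|c_\nu|\le8^sB$.

Write $\bar y_\beta=n^{-1}\sum_jy_j^\beta$. Inclusion–exclusion gives

$$
m_\nu=\frac{(n-k)!}{n!}\sum_{\varsigma\in S_k}\operatorname{sgn}(\varsigma)\prod_{\text{cycles }O\text{ of }\varsigma}n\,\bar y_{\sum_{i\in O}\beta_i}.
$$

If the power sums of two points of the polydisc differ by at most $e_0$, their values of $m_\nu$ differ by at most

$$
ke_0\,\frac{n(n+1)\cdots(n+k-1)}{n(n-1)\cdots(n-k+1)}\le k(2e)^ke_0 .
$$

Their values of $P$ therefore differ by at most $C^sBe_0$.

Apply this to $f_{d,m}$ with $y_j=(u_j,b_j/\|b\|_\infty)$, taking the second coordinate to be zero if $b=0$. This polynomial is symmetric, of degree $m$ in $u$ and degree $d$ in $b$. Lemma 1, which allows complex $b$, and Cauchy's estimate permit $B=C^{m+1}nA_d$. Together with (A3), it therefore suffices to match the power sums with $\beta\le(r,2)$ to within $\delta^C/n$. This requirement does not involve $(x,x^\circ,a)$.

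*Step 3: enumeration.* Restrict each $u_j$ to multiples of $1/Q$, and attach to subject $j$ the integer vector $(\lfloor Qy_j^\beta\rfloor)_{\beta\le(r,2)}$. Process the subjects in order, keeping one partial assignment for each attainable sum of these vectors. There are at most $(2nQ+1)^{3(r+1)}$ sums at each stage.

Let $U$ be the final list. Every $u\in[0,1]^n$ has a representative in $U$ whose power sums are within $(r+1)/Q$ of its own. Taking $Q=\lceil n\delta^{-C}\rceil$, with $C$ large enough, completes the proof. ∎

### A.3 Proof of Lemma 3

The product $P_u(\pi)\varphi_{jl}(\pi)$ changes sign when $\pi(j)$ and $\pi(l)$ are exchanged. Hence $E_u\varphi_{jl}=0$ and

$$
\operatorname{Cov}_u(T,\varphi_{jl})=\tfrac12(b_j-b_l)\,E_u\big[(a_{\pi(j)}-a_{\pi(l)})\varphi_{jl}\big].
$$

By monotonicity, the bracket is at least $e^{-2\lambda}|a_{\pi(j)}-a_{\pi(l)}|\,|x_{\pi(j)}-x_{\pi(l)}|$.

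Any ordered pair of distinct dose indices can be turned into any other by relabelling at most four indices. This changes the weight of a permutation by a factor of at most $e^{4\lambda}$. Consequently, for any scores,

$$
P_u\{\pi(j)=k,\ \pi(l)=m\}\ge e^{-4\lambda}n^{-2}\qquad(j\ne l,\ k\ne m). \tag{A4}
$$

The covariance is therefore at least $c(b_j-b_l)D$. Sum over the couples. ∎

### A.4 Proof of Lemma 4

Assume $A_1>0$, and put $\tilde T=T-E_uT$. For $0<\xi\le1/(8\lambda)$, let

$$\psi(x)=\frac{\tanh(\xi x)}{2\xi\lambda}.$$

On $[0,\lambda]$, every power $\psi^m$ with $m\ge0$ is bounded by one and is 1-Lipschitz. No constant below depends on $\xi$.

*Step 1: small perturbations.* Fix integers $m,m'\ge0$. For each couple $(j,l)$, put $\Psi_j=\psi(x_{\pi(j)})^m$ and $\Psi_l=\psi(x_{\pi(l)})^{m'}$. Put $\Psi_j=0$ for other subjects. Define

$$
G(s)=\frac{E_u[\tilde T\prod_j(1+s_j\Psi_j)]}{E_u[\prod_j(1+s_j\Psi_j)]},\qquad
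J_{mm'}=\sum_{\text{couples}}\big|E_u[\tilde T\Psi_j\Psi_l]\big| .
$$

For complex $s$ with $\|s\|_\infty\le\rho/4$, the perturbed log-weights satisfy the assumptions of Lemma 1(iii). So $|G(s)|\le CA_1$ there. By Cauchy's estimate, for $\|s\|_\infty\le\rho/8$,

$$
G(s)=G_1(s)+G_2(s)+O(A_1\|s\|_\infty^3),\qquad|G_d(s)|\le CA_1\|s\|_\infty^d, \tag{A5}
$$

where, with $g_j=E_u[\tilde T\Psi_j]$,

$$
G_1(s)=\sum_js_jg_j,\qquad
G_2(s)=\sum_{j<l}s_js_lE_u[\tilde T\Psi_j\Psi_l]-G_1(s)\sum_ls_lE_u\Psi_l .
$$

In particular, $\|g\|_1\le CA_1$.

Draw a vector $\zeta$ of symmetric random signs, independent across couples and zero for other subjects. Within each couple, make $\zeta_j\zeta_l$ the sign of $E_u[\tilde T\Psi_j\Psi_l]$. Then

$$
E\,G_1(\zeta)=0,\qquad E\,G_2(\zeta)\ge J_{mm'}-2\|g\|_1. \tag{A6}
$$

It follows that $J_{mm'}\le CA_1$, uniformly in $m$ and $m'$.

*Step 2: a perturbation of bounded degree raises the mean.* The inverse map $x=\xi^{-1}\operatorname{artanh}(2\xi\lambda\psi)$ is holomorphic and bounded by $6\lambda$ on $|\psi|\le2$. Each $\varphi_{jl}$ is thus a power series in $\psi(x_{\pi(j)})$ and $\psi(x_{\pi(l)})$ with coefficients bounded by $C2^{-m-m'}$. Lemma 3 gives

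$$cA_1\le C\sum_{m,m'\ge0}2^{-m-m'}J_{mm'}.$$

By the uniform bound on $J_{mm'}$, there are an integer $r\ge1$ and $c_1>0$, depending only on $\lambda$, such that $J_{mm'}\ge c_1A_1$ for some $m,m'\le r$. Fix these $m,m'$.

If $\|g\|_1\ge c_1A_1/4$, take $s_j=\xi^r\operatorname{sign}(g_j)$. Otherwise, (A6) gives $E\,G_2(\zeta)\ge c_1A_1/2$, and we take the best realization of $s=\xi^r\zeta$. In either case, for $\xi\le c$, (A5) yields a real $s$ with

$$\|s\|_\infty\le\xi^r,\qquad G(s)\ge c\,\xi^{2r}A_1 .$$

*Step 3: the perturbed law is a mixture of laws of the form (1).* Multiply the weight of each permutation by $\prod_j\cosh^r(\xi x_{\pi(j)})$. This factor does not depend on $\pi$, so the perturbed law is unchanged. For a subject with exponent $m\le r$, the factor multiplying $e^{u_jx}$ becomes

$$
\cosh^{r-m}(\xi x)\big\{\cosh^m(\xi x)+s_j(2\xi\lambda)^{-m}\sinh^m(\xi x)\big\}.
$$

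For a subject outside the couples it is $\cosh^r(\xi x)$.

The exponential expansions of $\cosh^m$ and $\sinh^m$ have the same coefficients up to sign, and $|s_j|(2\xi\lambda)^{-m}\le1$. Every factor is therefore a nonnegative combination of functions $e^{vx}$ with $|v|\le r\xi$. Expanding the product over subjects shows that the perturbed law is a mixture of laws $P_w$ with $\|w-u\|_\infty\le r\xi$.

The mixture has mean $E_uT+G(s)$, so some component has at least this mean. Take $\xi=\eta/r$, and absorb the constant into the exponent of $\eta$. ∎

### A.5 Proof of Lemma 5

Call an ordered pair of dose indices in set $i$ *separated* if $|a_{ik}-a_{im}|\ge M^{-1/2}$. We have $\sum_{k,m}(a_{ik}-a_{im})^2\ge2n_i^2/M$, and each term is at most 4. So at least $n_i^2/(4M)$ pairs are separated. At least $n_i^2/(8M)$ remain after deleting up to $n_i/(16M)$ doses.

Conditioning on some subjects' dose indices leaves a model of the form (1) for the others. We use two consequences.

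- By (A4), a couple receives a separated pair with probability at least $c$, given the doses of up to $n_i/(16M)$ other subjects in its set.
- Given the unordered pair of dose indices of every couple, the orientations are independent, and each has probability at least $(1+e^\lambda)^{-1}$. Reversing a separated pair changes $T$ by at least $M^{-1/2}$ times the gap.

(i) Condition on $\omega$ and then on the unordered pairs. The two facts show that $v=\operatorname{Var}_u(Y\mid\omega)$ is at least $c$ times the sum of squared tail gaps. Hence $v\ge c\sigma^2$. Lemma 1(ii) gives $v\le C\sigma^2$.

By the same lemma, for real $|s|<\rho/\theta$, the centered conditional characteristic function is $\exp\{-s^2v/2+R(s)\}$ with $|R(s)|\le C|s|^3\theta\sigma^2$. For $|s|\le c/\theta$, we have $|R(s)|\le s^2v/4$. The characteristic function then differs from $e^{-s^2v/2}$ by at most $C|s|^3\theta\sigma^2e^{-s^2v/4}$. Standardize and apply (F2) with $K=c\sqrt v/\theta$. The argument is unchanged for an empty head.

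(ii) Let set $i$ have $H_i\le n_i/2$ marked couples. Reveal the doses of $\min\{H_i,\lceil n_i/(32M)\rceil\}\ge H_i/(16M)$ of them, one couple at a time. The first fact applies at every step. The number $B$ of separated pairs revealed in the study therefore stochastically dominates a binomial variable with at least $H/(16M)$ trials and success probability $c$. In particular, $E(1+B)^{-1}\le C/H$.

Given all unordered pairs, (F3) bounds the mass of $T$ on an interval of length $\theta/(2\sqrt M)$ by $C(1+B)^{-1/2}$. Take expectations and cover $[t-s\theta,t+s\theta]$ by $Cs$ such intervals. ∎

### A.6 Proof of Theorem 1

We may assume $\varepsilon\le c$. It suffices to obtain additive error $C\varepsilon$, since we can then replace $\varepsilon$ by $\varepsilon/C$. Let $D_i$ be the value of $D$ for the whole of set $i$, and put

$$S=\sum_{ij\in\text{tail}}D_i|b_{ij}|\le2\lambda\sqrt N\,\sigma .$$

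A tolerance $\delta\le\varepsilon/h$ will be chosen below.

*Step 1: the candidate list.* We construct a list of confounders, each carrying a probability vector $\tilde p(\omega)$ and numbers $\tilde\mu(\omega),\tilde v(\omega)$. Say that an entry *fits* $u$ if

$$
\begin{gathered}
\sum_\omega|\tilde p(\omega)-P_u(\omega)|\le\varepsilon,\\
|\tilde\mu(\omega)-E_u(Y\mid\omega)|\le\delta S,\qquad
|\tilde v(\omega)-\operatorname{Var}_u(Y\mid\omega)|\le\varepsilon\sigma^2\quad\text{for all }\omega .
\end{gathered}\tag{A7}
$$

Each entry will fit its own confounder, and every $u\in[0,1]^N$ will be fitted by some entry.

Call a set *split* if it has both head and tail subjects. There are at most $H$ split sets. In each, let $x$ be the doses left by $\omega$, and let $x^\circ$ be those left by a fixed reference assignment. After reordering, they differ in no more entries than the set has head subjects. Applying the definitions of $f_0,f_1,f_2$ to the tail of each set gives

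$$
P_u(\omega)\propto\exp\Big\{\sum_{ij\in\text{head}}u_{ij}x_{i\pi_i(j)}+\sum_{i\text{ split}}f_{0,i}\Big\}. \tag{A8}
$$

The conditional mean of $Y$ is $\sum_if_{1,i}$ plus a known function of $\omega$. Its conditional variance is $\sum_if_{2,i}$. A split set retains at least $15/16$ of its doses, so its value of $D$ at most doubles. The scales $A_0,A_1,A_2$ thus sum to at most $h$, $2S$ and $\sigma^2$.

Use a grid of mesh $\delta/C$ for the head coordinates. Apply Lemma 2 with tolerance $\delta/C$ to the tail of each set. Its representatives work for all $\omega$ at once.

For sets wholly in the tail, round the computed $f_{1,i}$ and $f_{2,i}$ to multiples of $\delta S/(CN)$ and $\delta\sigma^2/(CN)$. Omit a coordinate whose scale is zero. Process these sets in order, keeping one confounder for each attainable pair of sums. By Lemma 1, there are at most $(CN/\delta)^2$ such pairs.

Take the product of this list with the head grid and the lists of the split sets. Compute $\tilde p$ from (A8), and $\tilde\mu,\tilde v$ by summation. For large enough $C$, the errors in the exponent of (A8) are at most $\varepsilon/4$, and (A7) follows. There are at most $N^h$ values of $\omega$, so the total time is

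$$
(N/\delta)^{Ch\min\{n_{\max},\log(1/\delta)\}}. \tag{A9}
$$

*Step 2: the case $\delta S\le\varepsilon\sigma$.* For each entry we define $F(t)$ such that

$$
|F(t)-P_u(T\ge t)|\le C\varepsilon\quad\text{for every }u\text{ that it fits}. \tag{A10}
$$

If $\sigma>\theta/\varepsilon$, take

$$
F(t)=\sum_\omega\tilde p(\omega)\Big\{1-\Phi\Big(\frac{t-X(\omega)-\tilde\mu(\omega)}{\sqrt{\tilde v(\omega)}}\Big)\Big\}.
$$

The normal approximation in Lemma 5(i) has error at most $C\varepsilon$. Since the conditional variance is at least $c\sigma^2$, the substitutions in (A7) add at most $C\varepsilon$.

If $\sigma\le\theta/\varepsilon$, take $F(t)=\sum_\omega\tilde p(\omega)\mathbf 1\{X(\omega)+\tilde\mu(\omega)\ge t\}$. When $\theta=0$, both $Y$ and $\tilde\mu$ vanish and (A10) is immediate. Otherwise $\delta S\le\theta$, and Chebyshev's inequality gives $|Y-\tilde\mu|\le2\theta\varepsilon^{-3/2}$ outside an event of probability $C\varepsilon$. Outside that event, the indicators of $T\ge t$ and $X+\tilde\mu\ge t$ can differ only if $|T-t|\le2\theta\varepsilon^{-3/2}$. By Lemma 5(ii), this has probability at most $C\varepsilon^{-3/2}H^{-1/2}\le C\varepsilon$.

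*Step 3: part (b).* Choose $\delta=\varepsilon/(2\lambda hN)$, so that Step 2 applies. Return

$$
\hat p(t)=\min\{1,\ \max F(t)+C\varepsilon\}, \tag{A11}
$$

where the maximum is over the list, and let $\hat u$ be the maximizing confounder. The required inequalities follow from (A10). Since $h\le C\varepsilon^{-5}$ and $\log^2(1/\varepsilon)\le C/\varepsilon$, (A9) gives the stated time.

*Step 4: part (a).* Put $\eta=\varepsilon/h$ and $\delta=\eta^{C_1}\varepsilon^{3/2}/6$, where $C_1\ge1$ is the exponent in Lemma 4. Then $\log(1/\delta)\le C\log(1/\varepsilon)$, so (A9) is at most $N^{C\varepsilon^{-6}}$. If $\delta S\le\varepsilon\sigma$, Step 2 and (A11) suffice.

Otherwise, put $\Delta=\delta S\varepsilon^{-3/2}$, so that $\Delta\ge\max\{\delta S,\sigma/\sqrt\varepsilon\}$. Define

$$F(t)=\sum_\omega\tilde p(\omega)\mathbf 1\{X(\omega)+\tilde\mu(\omega)+3\Delta\ge t\}.$$

Apply Lemma 1(ii) to whole sets, with the head scores replaced by zero. It gives $\operatorname{Var}_wY\le C\sigma^2$ for all $w\in[-\eta,1+\eta]^N$. Hence, with $P_w$-probability at least $1-C\varepsilon$,

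$$
|Y-E_wY|\le\Delta,\qquad|E_w(Y\mid\omega)-E_wY|\le\Delta. \tag{A12}
$$

If an entry fits $u$, then (A7) and (A12) give $Y\le\tilde\mu+3\Delta$ with $P_u$-probability at least $1-C\varepsilon$. Therefore

$$p^*_\gamma(t)\le\max F(t)+C\varepsilon .$$

Conversely, consider an entry with confounder $u'$. The same bounds give

$$F(t)\le P_{u'}(X+E_{u'}Y+5\Delta\ge t)+C\varepsilon .$$

Apply Lemma 4 in every set, again with the head scores replaced by zero. This is allowed because no couple is divided between head and tail. We obtain $w$ with $\|w-u'\|_\infty\le\eta$ and

$$E_wY\ge E_{u'}Y+\eta^{C_1}S=E_{u'}Y+6\Delta .$$

By (A2) and (A8), the laws of $\omega$ under $u'$ and $w$ are within $Ch\eta=C\varepsilon$ in total variation. Using (A12) once more,

$$
F(t)\le P_w(X+E_wY-\Delta\ge t)+C\varepsilon\le P_w(T\ge t)+C\varepsilon .
$$

Adding $\eta$ to all coordinates of $w$ does not change $P_w$. So $P_w$ belongs to model (1) with parameter $(1+2\eta)\gamma\le(1+\varepsilon)\gamma$. Thus $\max F(t)\le p^*_{(1+\varepsilon)\gamma}(t)+C\varepsilon$, and (A11) proves (a).

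*Step 5: validity.* In both parts, $\hat p(t)\ge P_u(T\ge t)$ for every $t$ and $u\in[0,1]^N$. So $\hat p(T)$ is at least the exact $p$-value under the true confounder. ∎

### A.7 Proof of Theorem 2

The claim is trivial unless $L\le c$. Run Step 1 above with an empty head, $h=1$, $\varepsilon=L$ and $\delta=L/(2\lambda N)$. Let $\mathcal L$ be the resulting list of pairs $(\tilde\mu,\tilde v)$. The errors in the mean and variance are at most $L\sigma$ and $L\sigma^2$. Lemma 5(i) then gives (A10) for the normal formula, uniformly in $t$. Since $L\ge N^{-1/2}$, (A9) gives the stated time. ∎

### A.8 Proof of Proposition 1

By the triangle inequality, $p_\pi\propto\Gamma^{-d_i(\pi,\mathrm{id})}$ satisfies (3).

(i) The six values of a set's contribution $T_i$ are $2,1,1,-1,-1,-2$. This distribution gives them weights $16,4,4,1,1,1$, so $\mu_i^*\ge36/27=4/3$.

Under (1), put $s=\gamma(u_3-u_1)/2\le\log2$ and $v=\gamma\{u_2-(u_1+u_3)/2\}$. The weights are proportional to $\exp\{sT_i+v(z_{\pi(2)}-1)\}$, so

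$$
E_uT_i=\frac{2\sinh2s+2\cosh v\sinh s}{\cosh2s+2\cosh v\cosh s}.
$$

This is nonpositive for $s\le0$. For $s>0$, it is a weighted average of $2\tanh2s$ and the smaller number $\tanh s$, and is therefore largest at $v=0$. There its derivative in $s$ is a variance, so the maximum occurs at $s=\log2$ and equals $42/37$. Hoeffding's inequality gives exponential decay uniformly in $u$.

(ii) Let $B_i=\sum_jj^2-T_i=\frac12\sum_j\{\pi_i(j)-j\}^2$. It is zero at the identity and at least one elsewhere. The feasible distribution above gives each non-identity permutation probability at most $1/\Gamma$. Hence $\mu_i^*\ge\sum_jj^2-K_n/\Gamma$, where $K_n$ is the sum of $B_i$ over all permutations. This proves the claim about $\bar p_F$.

Under (1), some $j$ has $u_{i,j+1}-u_{ij}\le1/(n-1)$. The transposition of $j$ and $j+1$ is then at least $\Gamma^{-1/(n-1)}$ times as likely as the identity. So $E_uB_i\ge(1+\Gamma^{1/(n-1)})^{-1}$, which exceeds $\bar d$ in the stated range. Hoeffding's inequality completes the proof. ∎
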